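\documentclass[11pt]{amsart}

\usepackage[left=3cm, right=3cm, top=3cm, bottom=4cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\renewcommand{\phi}{\varphi}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\trace}{Tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sym}{\mathcal{H}_k}
\newcommand{\eps}{\varepsilon}
\newcommand{\tEB}{t^{\mathrm{EB}}}
\newcommand{\scalar}[2]{\langle #1 , #2\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title[Entanglement breaking times under UBM]{Entanglement breaking times for copies of a pure state under unitary Brownian motion}
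\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nechita and Pellegrini defined an ensemble of random pure states by running a unitary Brownian motion for a time $t$ from a state $\psi\in\C^N$. We ask when the $k$-th moment of this ensemble can be prepared from the outcome of a measurement on $k$ copies of an unknown $\psi$, that is, when the induced channel on the symmetric subspace is entanglement breaking. For all $N\geq2$ and $k\geq1$, we show that the channel becomes PPT at the unique positive zero of an explicit truncated theta series. If $k$ is odd, or $k=2$, or $N=2$, it becomes entanglement breaking at the same time. This covers the isotropic depolarization of an arbitrary spin. In the remaining cases we obtain two-sided bounds. For every fixed $N$, the entanglement breaking time is equivalent to $\pi N/(2k)$ as $k\to\infty$, which is $\pi/2$ times the lower bound given by optimal state estimation.
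\end{abstract}

\maketitle

\section{Introduction}

A basic question about a noisy quantum evolution is how long it takes before it can be replaced by a measurement followed by the preparation of a new state. Channels of this form are exactly the \emph{entanglement breaking} channels \cite{HSR03}. Recognizing them amounts to deciding the separability of a bipartite state. The positive partial transpose (PPT) condition is necessary, but in general it is not sufficient, and exact thresholds are hard to obtain.

The evolution considered here comes from the theory of random states. In \cite{NP}, Nechita and Pellegrini apply a unitary Brownian motion $(U_t)$ to a unit vector $\psi\in\C^N$ and study the law $\pi_t^\psi$ of $\psi_t=U_t\psi$; their formulas for the coordinates were completed by Demni \cite{Dem14}. In these works $\psi$ is known. Suppose instead that we are only handed $k$ copies of it. Can we measure them and, from the classical outcome alone, prepare the state
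\begin{equation}\label{eq:moment}
\int(\phi\phi^*)^{\otimes k}\,d\pi_t^\psi(\phi)
\end{equation}
of $k$ copies of a sample from the ensemble? We denote by $\tEB_{N,k}$ the first time at which one procedure does this exactly for all $\psi$. The best mean fidelity with which a pure state can be estimated from $k$ copies is $(k+1)/(k+N)$ \cite{BM99}, while $\E|\scalar{\psi}{\psi_t}|^2=e^{-t}+(1-e^{-t})/N$. Hence
\begin{equation}\label{eq:estimation}
\tEB_{N,k}\geq\log(1+N/k).
\end{equation}
This is an equality for $k=1$, the case of the depolarizing channel. The analogous bound is also attained for Brownian displacements of a bosonic mode, where the evolution at the critical time is a coherent state measurement \cite{Hol08,BGM}. One could therefore expect \eqref{eq:estimation} to be sharp for large $k$. We shall see that it is not.

The channels sending $(\psi\psi^*)^{\otimes k}$ to \eqref{eq:moment} form a semigroup which is familiar in physics. For $N=2$ it is the isotropic depolarization of a spin $k/2$, whose effect on the nonclassicality of states is studied in \cite{RL13,DM22}; see \cite{GRY} for general $N$. Its entanglement breaking time is finite by a theorem of Hanson, Rouz\'e and Stilck Fran\c{c}a \cite{HRS}, and general estimates for such times are given in \cite{HRS,BJL}. The upper bounds there wait for the Choi matrix to enter a separable ball around its limit. Since the spectral gap of our semigroup is $1$ for every $k$, they do not tend to zero as $k$ grows. In another direction, separability under rotational symmetry is understood for small spins \cite{VW01,Bre05}, and Breuer \cite{Bre05} showed that the PPT condition already fails to be sufficient for $N=2$, $k=3$.

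In this paper we find, for all $N$ and $k$, the exact time $T_{N,k}$ at which the semigroup becomes PPT, and we prove that $\tEB_{N,k}=T_{N,k}$ when $k$ is odd, or $k=2$, or $N=2$. For instance, for an odd number $k$ of qubits the question above has a positive answer if and only if
\[
\sum_{n=0}^{k}(-1)^n(2n+1)q^{n(n+1)/2}\geq0,\qquad q=e^{-t}.
\]
The left hand side is a partial sum of Jacobi's series for $\prod_{n\geq1}(1-q^n)^3$. When $N\geq3$ and $k\geq4$ is even, we do not determine $\tEB_{N,k}$ exactly, but we place it in an explicit interval, of length $O(k^{-2})$ for fixed $N$. In every fixed dimension we obtain $\tEB_{N,k}\sim\pi N/(2k)$.

The proof starts from the classical expansion of the Wright--Fisher diffusion along a death process \cite{Tav84,EG93}. In our setting it says that $\psi_t$ is, up to a phase, the optimal estimate of $\psi$ from a \emph{random} number $m$ of copies. The difficulty is that $m$ may exceed $k$. We show that each such term becomes entanglement breaking once it is combined with terms having $m\leq k$, and we use a log-concavity property to check that enough of these are available.

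Section \ref{sec:ubm} collects the facts we need on the unitary Brownian motion and the death process. The channels are defined and decomposed in Section \ref{sec:channels}. The main theorem is stated and proved in Section \ref{sec:main}, and Section \ref{sec:properties} contains the application to spins and the asymptotics.
\bigskip

Let us fix the notation. Throughout, $N\geq2$ and $k\geq1$. We write $\Sym$ for the symmetric subspace of $(\C^N)^{\otimes k}$ and $(a)_n=a(a+1)\cdots(a+n-1)$. An operator on $\Sym\otimes\Sym$ is \emph{separable} if it is a sum of tensor products of positive semidefinite operators; such operators form a closed convex cone. A nonnegative sequence is \emph{log-concave} if its support is an interval and $g_m^2\geq g_{m-1}g_{m+1}$ for all $m$. Products and convolutions of log-concave sequences are log-concave \cite{Hog74}. Finally, if $Y$ is binomial with parameters $(p,x)$, Vandermonde's identity gives
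\begin{equation}\label{eq:binomial}
\E\binom{r+Y}{r}=\sum_{j}\binom rj\E\binom Yj=\sum_j\binom rj\binom pjx^j .
\end{equation}

\section{Unitary Brownian Motion and the Death Process}\label{sec:ubm}

We describe here the law of the overlap between $\psi_t$ and a fixed vector, in a form adapted to our problem.

\subsection{Definition}

As in \cite{NP}, the unitary Brownian motion (UBM) is the solution of the It\^o equation
\[
dU_t=i(dH_t)U_t-\tfrac12U_t\,dt,\qquad U_0=I,
\]
where $(H_t)$ is the standard Brownian motion on Hermitian matrices for the scalar product $N\trace[AB]$. For unit vectors $\psi,\phi$, put $x=|\scalar\phi\psi|^2$ and $X_t=|\scalar{\phi}{U_t\psi}|^2$. By \cite[Section 2.4]{NP} and invariance under conjugation, $(X_t)$ is the diffusion on $[0,1]$ started at $x$ with generator
\begin{equation}\label{eq:generator}
\frac1N\left[x(1-x)\partial_x^2+(1-Nx)\partial_x\right].
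\end{equation}
Its moments $y_n=\E X_t^n$ satisfy
\begin{equation}\label{eq:ode}
y_n'=-\Lambda_ny_n+\frac{n^2}Ny_{n-1},\qquad\Lambda_n=\frac{n(n+N-1)}N .
\end{equation}
Thus $y_n$ is a polynomial of degree $n$ in $x$, with leading coefficient $e^{-\Lambda_nt}$.

\subsection{The death process}

Let $(D_t)_{t>0}$ be the process which comes down from infinity and jumps from $m$ to $m-1$ at rate $\Lambda_m$. Explicitly, $D_t\leq m$ if and only if $\sum_{l>m}\zeta_l/\Lambda_l\leq t$, where the $\zeta_l$ are independent standard exponential variables. The probabilities $d_m(t)=\PP[D_t=m]$, $m\geq0$, are strictly positive and satisfy
\begin{equation}\label{eq:forward}
d_m'=-\Lambda_md_m+\Lambda_{m+1}d_{m+1}.
\end{equation}
Up to a linear change of time, \eqref{eq:generator} is the Wright--Fisher generator with mutation parameters $(1,N-1)$. Its transition function is known.

\begin{prop}[\cite{Tav84,EG93}]
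Given $D_t=m$, let $Y$ be binomial with parameters $(m,x)$, and then draw a variable with law $\mathrm{Beta}(1+Y,N-1+m-Y)$. The result has the law of $X_t$.
\end{prop}

The $k$-th moment of this Beta law is $(1+Y)_k/(m+N)_k$. By \eqref{eq:binomial},
\begin{equation}\label{eq:yk}
y_k=\sum_{m\geq0}\omega_m\sum_{j=0}^k\binom mj\binom kjx^j,\qquad\text{where}\quad\omega_m=\frac{k!\,d_m(t)}{(m+N)_k}.
\end{equation}
Comparing leading coefficients, we get for every $n\geq0$
\begin{equation}\label{eq:beta}
\sum_{m\geq0}d_m(t)\beta_n(m)=e^{-\Lambda_nt},\qquad\text{where}\quad\beta_n(m)=\frac{m(m-1)\cdots(m-n+1)}{(m+N)_n}.
\end{equation}

\subsection{Log-concavity}

The weights $\omega_m$ have two properties on which the rest of the paper depends.

\begin{lem}\label{lem:logconcave}
For every $t>0$, the sequence $(m!\,\omega_m)_{m\geq0}$ is log-concave. For every $m$, the ratio $\omega_{m+1}/\omega_m$ is strictly decreasing in $t$.
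\end{lem}

\begin{proof}
Put $g_m=\Lambda_1\cdots\Lambda_m\,d_m=N^{-m}m!\,(N)_m\,d_m$. Equation \eqref{eq:forward} becomes $g_m'=-\Lambda_mg_m+g_{m+1}$.

Consider first the death process started from a finite level. The corresponding finite vector is $g(t)=e^{t(\Sigma-\Lambda)}g(0)$, where $(\Sigma g)_m=g_{m+1}$, $(\Lambda g)_m=\Lambda_mg_m$, and $g(0)$ is supported on one point. For $\delta>0$, the operator $e^{-\delta\Lambda}$ preserves log-concavity because $\Lambda_m$ is convex in $m$. So does $e^{\delta\Sigma}$, which is the convolution with the reflection of the log-concave sequence $(\delta^a/a!)_{a\geq0}$. By the Lie--Trotter formula, $g_m^2\geq g_{m-1}g_{m+1}$ at time $t$. These inequalities persist when the initial level tends to infinity.

Now $m!\,\omega_m=k!\,N^mg_m/(N)_{m+k}$ is a product of log-concave sequences. Moreover,
\[
\frac{d}{dt}\log\frac{\omega_{m+1}}{\omega_m}=-(\Lambda_{m+1}-\Lambda_m)+\frac{g_{m+2}}{g_{m+1}}-\frac{g_{m+1}}{g_m}<0 .\qedhere
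\]
\end{proof}

\section{Quantum Channels Generated by Unitary Brownian Motion}\label{sec:channels}

We now turn the question of the Introduction into a separability problem.

\begin{defn}
The \emph{$k$-copy UBM channel} at time $t$ acts on operators on $\Sym$ by
\[
\Phi_t(A)=\E\big[U_t^{\otimes k}A\,(U_t^*)^{\otimes k}\big].
\]
We denote by $C_t$ the operator on $\Sym\otimes\Sym$ such that $\trace[C_t(A\otimes B)]=\trace[\Phi_t(A)B]$ for all $A,B$.
\end{defn}

The operators $(\psi\psi^*)^{\otimes k}$ span all operators on $\Sym$, so $\Phi_t$ is the only linear map sending each of them to \eqref{eq:moment}. The operator $C_t$ is the partial transpose of the Choi matrix. Hence $\Phi_t$ is PPT if and only if $C_t\geq0$, and entanglement breaking if and only if $C_t$ is separable \cite{HSR03}.

An operator on $\Sym\otimes\Sym$ is determined by its \emph{symbol}, that is, its expectation in the vectors $\psi^{\otimes k}\otimes\phi^{\otimes k}$. The symbol of $C_t$ is $y_k$. For $0\leq j\leq k$, let $F_j$ be the compression to $\Sym\otimes\Sym$ of the permutation exchanging $j$ tensor factors of the first group with the corresponding factors of the second. Its symbol is $x^j$. The operator $F=F_k$ is the flip, and $FF_j=F_{k-j}$. Formula \eqref{eq:yk} now reads
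\begin{equation}\label{eq:mixture}
C_t=\sum_{m\geq0}\omega_mM_m,\qquad\text{where}\quad M_m=\sum_{j=0}^k\binom mj\binom kjF_j .
\end{equation}
Recall also that $\Sym\otimes\Sym=\bigoplus_{L=0}^kV_L$, where $V_L$ is the irreducible representation of $\U_N(\C)$ with Young diagram $(k+L,k-L)$, and that $F=(-1)^{k-L}$ on $V_L$.

Part (1) of the next proposition is Chiribella's formula for the channel which estimates a state from $m$ copies and prepares $k$ copies of the estimate \cite{Chi11}; see \cite{Har13} for the use of Gaussian vectors in this context. Parts (2) and (3) take its place when $m>k$.

\begin{prop}\label{prop:M}
The operators $M_m$ have the following properties.
\begin{enumerate}
\item For $m\leq k$, $M_m$ is separable.
\item For $m>k$, $(I+F)M_m$ is separable.
\item For $m>k$, $FM_m=\sum_{l=0}^k\binom{m-1-l}{k-l}M_l$.
\item For all $m\geq0$, $M_m$ acts on $V_L$ as the scalar
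\[
\eps_m(L)=\frac{(m+1)_L\,(L+1-m)_{k-L}}{k!}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
(1) Let $\xi$ be a standard complex Gaussian vector in $\C^N$. By Wick's formula,
\[
\E|\scalar\xi\psi|^{2m}|\scalar\xi\phi|^{2k}=m!\,k!\sum_j\binom mj\binom kjx^j ,
\]
since $m!\,k!\binom mj\binom kj$ permutations of $m+k$ points send exactly $j$ of the first $m$ points among the last $k$. Hence $m!\,k!\,M_m=\E[A_\xi\otimes(\xi\xi^*)^{\otimes k}]$, where $A_\xi\geq0$ is the compression of $(\xi\xi^*)^{\otimes m}\otimes I^{\otimes(k-m)}$ to $\Sym$.

(2) Let $s=m-k+1$, let $G$ be an $N\times s$ matrix of independent standard complex Gaussian variables, and let $\sigma$ be the restriction of $(GG^*)^{\otimes k}$ to $\Sym$. The symbol of $F(\sigma\otimes\sigma)$ is $|\scalar{G^*\phi}{G^*\psi}|^{2k}$. The variable $\Gamma=\|G^*\psi\|^2$ has moments $\E\Gamma^n=(s)_n$. Decomposing $\phi$ along $\psi$ and its orthogonal complement, we see that $|\scalar{G^*\phi}{G^*\psi}|$ has the law of $|\sqrt x\,\Gamma+\sqrt{(1-x)\Gamma}\,Z|$, with $Z$ an independent standard complex Gaussian. Its moment of order $2k$ is
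\[
\sum_{i=0}^k\binom ki^2(k-i)!\,(s)_{k+i}\,x^i(1-x)^{k-i}=k!\,(s)_k\sum_{i=0}^k\binom{m+i}m\binom kix^i(1-x)^{k-i}.
\]
By \eqref{eq:binomial}, we conclude that
\begin{equation}\label{eq:wishart}
k!\,(s)_k\,M_m=F\,\E[\sigma\otimes\sigma].
\end{equation}
If $a$ is a centered complex Gaussian vector in $\Sym$ with covariance $\sigma$, then
\begin{equation}\label{eq:gauss}
(I+F)(\sigma\otimes\sigma)=\E[aa^*\otimes aa^*\mid\sigma]
\end{equation}
is separable. Since $(I+F)F=I+F$, the claim follows.

(3) The coefficient of $F_j$ in $FM_m$ is $\binom m{k-j}\binom kj$, and Vandermonde's identity in the upper indices gives
\[
\sum_{l=0}^k\binom{m-1-l}{m-1-k}\binom lj=\binom m{m-k+j}=\binom m{k-j}.
\]

(4) By Wick's formula, $\E(GG^*)^{\otimes2k}$ is the sum of all permutations of the $2k$ factors, each weighted by $s$ to the power of its number of cycles. On the isotypic component of a Young diagram, this element acts as the product of $s+j-i$ over the boxes $(i,j)$ \cite{Juc74}. On $V_L$ this is $(s)_{k+L}(s-1)_{k-L}$. For $m>k$, \eqref{eq:wishart} therefore gives the eigenvalue $(-1)^{k-L}(m+1)_L(m-k)_{k-L}/k!=\eps_m(L)$. Both $M_m$ and $\eps_m(L)$ are polynomials in $m$, so the formula holds for all $m$.
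\end{proof}

For $m>k$ the sign of $\eps_m(L)$ is $(-1)^{k-L}$. For $l\leq k$ we have
\begin{equation}\label{eq:eps}
\eps_l(L)=\frac{(k-l)!}{k!\,l!}\,(L-l+1)_{2l}\geq0 .
\end{equation}
In particular $\eps_0(L)=1$, $\eps_1(L)=L(L+1)/k$, and $\eps_l(L)=0$ when $L<l\leq k$.

For a positive sequence $w$ and $0\leq l\leq k$, define
\[
S_l(w)=\sum_{m>k}\binom{m-1-l}{k-l}w_m ,
\]
and note that $S_0(w)\geq S_1(w)\geq\cdots\geq S_k(w)$. We abbreviate $S_l=S_l(\omega)$; these sums are finite because $\omega_m\leq k!\,d_m/m^k$ for $m\geq1$. Writing $M_m=(I+F)M_m-FM_m$ for $m>k$ in \eqref{eq:mixture}, we obtain the decomposition behind the main theorem.

\begin{cor}\label{cor:decomposition}
For every $t>0$,
\begin{equation}\label{eq:decomposition}
C_t=Q+\sum_{l=0}^kc_lM_l,\qquad c_l=\omega_l-S_l,
\end{equation}
where the operator $Q=(I+F)\sum_{m>k}\omega_mM_m=(I+F)\sum_{l=0}^kS_lM_l$ is separable. If all the $c_l$ are nonnegative, $\Phi_t$ is entanglement breaking.
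\end{cor}

Let $E_L$ be the eigenvalue of $C_t$ on $V_L$. From \eqref{eq:mixture} and \eqref{eq:decomposition},
\begin{equation}\label{eq:E01}
E_0=\omega_0+(-1)^kS_0,\qquad\text{and, for even $k$,}\qquad E_1=c_0+\frac2kc_1 .
\end{equation}
We next compute these two eigenvalues in closed form. Put $b_n=\frac{2n+N-1}{N-1}\binom{n+N-2}n$ and
\begin{align}
\Theta_k(t)&=\sum_{n=0}^k(-1)^nb_ne^{-\Lambda_nt},\label{eq:Theta}\\
\Xi_k(t)&=\sum_{n=0}^k(-1)^nb_n\left(1-\frac{2n(n+N-1)}{k(k+N)}\right)e^{-\Lambda_nt}.\label{eq:Xi}
\end{align}
We write $\Theta_\infty$ for the sum of the full series in \eqref{eq:Theta}.

\begin{prop}\label{prop:theta}
With $\alpha=k!/(N)_k$, we have $E_0=\alpha\Theta_k$, $E_1=\alpha\Xi_k$ and $\omega_0=\alpha\Theta_\infty$. Each of the functions
\[
\Theta_k\ \ (k\text{ odd}),\qquad\Xi_k\ \ (k\text{ even}),\qquad2\Theta_\infty-\Theta_k\ \ (k\text{ even})
\]
has a unique zero in $(0,\infty)$, and is negative before it and positive after it.
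\end{prop}

\begin{proof}
We have $E_L=\sum_md_mu_L(m)$, with
\[
u_0(m)=\frac{(1-m)_k}{(m+N)_k},\qquad u_1(m)=\frac{(m+1)(2-m)_{k-1}}{(m+N)_k}.
\]
For $n\geq1$, the identity $(N+n-1)(n-m)-n(m+N+n-1)=-m(2n+N-1)$ shows that
\[
\frac{(N)_n(1-m)_n}{n!\,(m+N)_n}-\frac{(N)_{n-1}(1-m)_{n-1}}{(n-1)!\,(m+N)_{n-1}}=(-1)^nb_n\beta_n(m).
\]
Summing, $u_0=\alpha\sum_{n=0}^k(-1)^nb_n\beta_n$, and \eqref{eq:beta} gives $E_0=\alpha\Theta_k$. For the operator $\mathcal Df(m)=m(m+N-1)(f(m-1)-f(m))$, direct computations give
\[
\mathcal D\beta_n=-n(n+N-1)\beta_n,\qquad\mathcal Du_0(m)=k(k+N)\frac{m\,(2-m)_{k-1}}{(m+N)_k}.
\]
Hence $u_1=u_0+\frac2{k(k+N)}\mathcal Du_0$ and $E_1=\alpha\Xi_k$. By \eqref{eq:E01}, the difference $\Theta_k-d_0$ has the sign $(-1)^k$ for every $k$. Since the series converges, we recover the formula $d_0=\Theta_\infty$ of \cite{Tav84}, that is, $\omega_0=\alpha\Theta_\infty$.

The first and third functions in the statement are thus equal to $c_0/\alpha$, and the second to $E_1/\alpha$. By Lemma \ref{lem:logconcave}, the quotients
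\[
\frac{c_0}{\omega_0}=1-\sum_{m>k}\binom{m-1}k\frac{\omega_m}{\omega_0}
\quad\text{and, for even $k$,}\quad
\frac{E_1}{\omega_1}=\frac{\omega_0}{\omega_1}+\frac2k-\sum_{m>k}|\eps_m(1)|\frac{\omega_m}{\omega_1}
\]
are strictly increasing in $t$. As $t\to0$ we have $C_t\to F$ and $d_0\to0$, so the three functions tend to $-1/\alpha$. As $t\to\infty$ they tend to $1$.
\end{proof}

\section{Entanglement breaking time of $\Phi_t$}\label{sec:main}

Let $T_{N,k}$ be the positive zero of $\Theta_k$ if $k$ is odd, and that of $\Xi_k$ if $k$ is even. For even $k$, let $T'_{N,k}$ be the positive zero of $2\Theta_\infty-\Theta_k$. Our main result is the following.

\begin{thm}\label{thm:main}
Let $N\geq2$ and $k\geq1$.
\begin{enumerate}
\item The channel $\Phi_t$ is PPT if and only if $t\geq T_{N,k}$.
\item If $k$ is odd, or $k=2$, or $N=2$, then $\Phi_t$ is entanglement breaking if and only if $t\geq T_{N,k}$.
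\item For every even $k$, $\Phi_t$ is entanglement breaking when $t\geq T'_{N,k}$. Hence $T_{N,k}\leq\tEB_{N,k}\leq T'_{N,k}$.
\end{enumerate}
\end{thm}

Corollary \ref{cor:decomposition} asks for $k+1$ inequalities. The next lemma shows that the first of them implies all the others.

\begin{lem}\label{lem:key}
Let $(w_m)_{m\geq0}$ be a positive sequence such that $(m!\,w_m)$ is log-concave.
\begin{enumerate}
\item If $w_0\geq S_0(w)$, then $w_l\geq S_l(w)$ for $0\leq l\leq k$.
\item If $w_1\geq S_1(w)$, then $w_l\geq S_l(w)$ for $1\leq l\leq k-1$.
\end{enumerate}
\end{lem}

\begin{proof}
By hypothesis, $v_m=mw_m/w_{m-1}$ is nonincreasing in $m\geq1$. Fix $l$, and let $A$ be the number of tosses of a fair coin needed to obtain $k-l+1$ heads. Since $\PP[A=a]=\binom{a-1}{k-l}2^{-a}$,
\begin{equation}\label{eq:coin}
S_l(w)=\E\big[2^Aw_{l+A}\big].
\end{equation}

(1) Let $1\leq l\leq k$. If $v_l\geq(l+1)/2$, the arithmetic-geometric mean inequality for $1,\ldots,l$ gives
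\[
\frac{w_l}{w_0}=\frac{v_1\cdots v_l}{l!}\geq\frac{((l+1)/2)^l}{l!}\geq1,
\]
so that $w_l\geq w_0\geq S_0(w)\geq S_l(w)$. Otherwise $w_m/w_{m-1}\leq v_l/m\leq1/2$ for all $m>l$, and \eqref{eq:coin} gives $S_l(w)\leq w_l$.

(2) Let $2\leq l\leq k-1$ and $n=l+2$. If $v_l\geq n/2$, the same inequality for $2,\ldots,l$ gives $w_l\geq w_1\geq S_1(w)\geq S_l(w)$. Otherwise
\[
\frac{2^aw_{l+a}}{w_l}\leq f_a:=\frac{n^a}{(n-1)_a},
\]
and $f_a$ is nonincreasing for $a\geq1$. At least two heads are needed, so $A\geq2$, $\PP[A\leq2]\leq1/4$ and $\PP[A\leq3]\leq1/2$. Therefore
\[
\frac{S_l(w)}{w_l}\leq\frac{f_2}4+\frac{f_3}4+\frac{f_4}2=\frac{4n^3+5n^2+2n}{4n^3+8n^2-4n-8}\leq1,
\]
because $3n^2-6n-8\geq0$ for $n\geq4$.
\end{proof}

For qubits we need one more family of separable operators. It is a spin analogue of the representation of passive states by beam splitter states found by Van Herstraeten and Cerf \cite{VC21}. We denote by $P_L$ the orthogonal projection on $V_L$.

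\begin{lem}\label{lem:passive}
Let $N=2$. If $0\leq B_0\leq B_1\leq\cdots\leq B_k$, then $\sum_LB_LP_L$ is separable.
\end{lem}

\begin{proof}
Here $V_L$ is the representation of spin $L$. For $0\leq r\leq k$, the projection on the vectors of total magnetic number $r$ is diagonal in a product basis, hence separable. Its range meets $V_L$ in a line if $L\geq r$, and trivially otherwise. Its average under $\U_2(\C)$ is thus the separable operator $\sum_{L\geq r}P_L/(2L+1)$. Since $(2L+1)B_L$ is nonnegative and nondecreasing, $\sum_LB_LP_L$ is a nonnegative combination of these operators.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $t<T_{N,k}$, then $E_0$ or $E_1$ is negative by Proposition \ref{prop:theta}, so $\Phi_t$ is neither PPT nor entanglement breaking.

If $c_0\geq0$, Lemmas \ref{lem:logconcave} and \ref{lem:key}(1) show that all the $c_l$ are nonnegative, and $\Phi_t$ is entanglement breaking by Corollary \ref{cor:decomposition}. The condition $c_0\geq0$ means $t\geq T_{N,k}$ for odd $k$, and $t\geq T'_{N,k}$ for even $k$. This proves the theorem for odd $k$, as well as part (3).

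It remains to treat the situation where
\[
k\text{ is even},\qquad E_1=c_0+\frac2kc_1\geq0,\qquad c_0<0 .
\]

\emph{Step 1: a lower bound on the coefficients.} Put $\theta=-c_0/(2S_0)\in(0,1/2)$ and $w_m=(1+\theta(m-1))\,\omega_m$. The sequence $(m!\,w_m)$ is positive and log-concave. From $(m-l)\binom{m-1-l}{k-l}=(k-l+1)\binom{m-l}{k-l+1}$ we get, for $1\leq l\leq k$,
\[
w_l-S_l(w)=(1+\theta(l-1))\,c_l-\theta(k-l+1)S_{l-1}.
\]
For $l=1$ this equals $c_1+kc_0/2\geq0$. By Lemma \ref{lem:key}(2), and since $0<1+\theta(l-1)\leq l$,
\begin{equation}\label{eq:cl}
l\,c_l\geq\theta(k-l+1)S_{l-1}>0,\qquad1\leq l\leq k-1 .
\end{equation}

\emph{Step 2: the PPT property.} For even $L$, all the $\eps_m(L)$ are nonnegative, so $E_L\geq0$. For odd $L$ we have $1\leq L\leq k-1$ and $Q$ vanishes on $V_L$. By \eqref{eq:eps} and \eqref{eq:cl},
\[
E_L=\sum_{l=0}^Lc_l\eps_l(L)\geq c_0+\frac{L(L+1)}kc_1\geq E_1\geq0 .
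\]
This completes the proof of part (1).

\emph{Step 3: separability for $k=2$.} By \eqref{eq:mixture}, $C_t=a_0I+a_1F_1+a_2F$ with $a_j\geq0$. Here $M_1=I+2F_1$ and $M_2=I+4F_1+F$. Thus $F_1$ equals $-1/2$ on $V_0$ and $0$ on $V_1$, and Step 2 gives $a_1\leq2(a_0+a_2)$ and $a_2\leq a_0$. It follows that $C_t$ lies on the segment joining
\[
(a_0-a_2)I+a_2(I+F)\qquad\text{and}\qquad(a_0-a_2)M_1+a_2M_2 .
\]
Both operators are separable, by \eqref{eq:gauss} with $\sigma=I$ and by Proposition \ref{prop:M}(1).

\emph{Step 4: if $k\geq4$, then $c_k\geq0$.} Let $v_m=m\omega_m/\omega_{m-1}$. If $v_k\leq(k+1)/2$, then $\omega_{k+a}\leq2^{-a}\omega_k$ for all $a\geq1$, and $S_k\leq\omega_k$. Otherwise $\omega_0\leq\eta\,\omega_k$ and $2\omega_1\leq(k+1)\eta\,\omega_k$, where
\[
\eta=k!\left(\frac2{k+1}\right)^k=\prod_{i=1}^{k/2}\frac{4i(k+1-i)}{(k+1)^2}\leq\frac{4k}{(k+1)^2}.
\]
Using $E_1\geq0$, we obtain
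\[
(k+2)S_k\leq kS_0+2S_1\leq k\omega_0+2\omega_1\leq\frac{4k(2k+1)}{(k+1)^2}\,\omega_k\leq(k+2)\,\omega_k .
\]
The last inequality is $k^3-4k^2+k+2\geq0$, which holds for $k\geq4$.

\emph{Step 5: separability for $N=2$ and $k\geq4$.} Write $C_t=(1-\theta)Q+\sum_LB_LP_L$. By Corollary \ref{cor:decomposition},
\[
B_L=\sum_{l=0}^Lc_l\eps_l(L)+\theta\big(1+(-1)^L\big)h_L,\qquad h_L=\sum_{l=0}^LS_l\eps_l(L)\geq0 .
\]
We have $B_0=c_0+2\theta S_0=0$. By Lemma \ref{lem:passive}, it is enough to show that $B_L$ is nondecreasing. Formula \eqref{eq:eps} gives, for $1\leq l\leq k$,
\[
\eps_l(L+1)-\eps_l(L)=\frac{2(L+l)}{k-l+1}\,\eps_{l-1}(L),
\]
and hence
\[
B_{L+1}-B_L\geq\sum_{l=1}^{L+1}\frac{2(L+l)\,c_l}{k-l+1}\,\eps_{l-1}(L)-\theta\big(1+(-1)^L\big)h_L .
\]
For $L\leq k-2$, the sum is at least $2\theta h_L$ by \eqref{eq:cl}. For $L=k-1$, the last term vanishes and the sum is nonnegative by \eqref{eq:cl} and Step 4. This completes the proof of part (2).
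\end{proof}

\begin{rem}
Lemma \ref{lem:passive} is the only place where $N=2$ is used. We do not know whether $\Phi_t$ is entanglement breaking for $T_{N,k}\leq t<T'_{N,k}$ when $N\geq3$ and $k\geq4$ is even.
\end{rem}

\section{Properties of the time $\tEB_{N,k}$}\label{sec:properties}

We first specialize Theorem \ref{thm:main} to spin systems, and then study the limits of many copies and of large dimension.

For $N=2$, the Pauli matrices and the identity, divided by $2$, form an orthonormal basis for the scalar product defining $(H_t)$. The generator of $(\Phi_t)$ is therefore
\[
\mathcal L(A)=-\frac12\sum_{a=1}^3[J_a,[J_a,A]],
\]
where $J_1,J_2,J_3$ are the angular momentum operators of a spin $j=k/2$.

\begin{cor}
Let $j\geq1/2$, $t>0$ and $q=e^{-t}$. The isotropic depolarization $e^{t\mathcal L}$ of a spin $j$ is entanglement breaking if and only if it is PPT, and this happens exactly when
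\begin{align*}
\sum_{n=0}^{2j}(-1)^n(2n+1)\,q^{n(n+1)/2}&\geq0&&\text{if $2j$ is odd,}\\
\sum_{n=0}^{2j}(-1)^n(2n+1)\left(1-\frac{n(n+1)}{2j(j+1)}\right)q^{n(n+1)/2}&\geq0&&\text{if $2j$ is even.}
\end{align*}
\end{cor}

For $j=1/2$, $1$ and $3/2$, the conditions are $3q\leq1$, $3q+5q^3\leq2$ and $3q-5q^3+7q^6\leq1$. The corresponding times are approximately $1.10$, $0.73$ and $0.64$, whereas \eqref{eq:estimation} gives $1.10$, $0.69$ and $0.51$. The next result shows that the ratio tends to $\pi/2$, in every fixed dimension and for both parities of $k$.

\begin{prop}\label{prop:largek}
Fix $N\geq2$. As $k\to\infty$,
\[
\tEB_{N,k}=\frac{\pi N}{2k}-\frac{N\log k}{4k^2}+O(k^{-2}).
\]
Moreover, along even $k$, we have $T'_{N,k}-T_{N,k}\sim N\log3/(2k^2)$.
\end{prop}

\begin{proof}
Put $\tau=t/N$ and $\rho=(N-1)/2$, so that $\Lambda_nt=\tau((n+\rho)^2-\rho^2)$. We have $b_n=p(n+\rho)$, where
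\[
p(\nu)=\frac{2\nu}{(N-1)!}\prod_{i=1}^{N-2}(\nu-\rho+i)
\]
satisfies $p(-\nu)=(-1)^{N-1}p(\nu)$. The quantity $(-1)^np(n+\rho)e^{-\tau(n+\rho)^2}$ is invariant under $n\mapsto1-N-n$ and vanishes for $1-N<n<0$. Hence $\Theta_\infty$ is half of a sum over $\Z$, and Poisson summation gives
\[
\Theta_\infty=\frac{e^{\tau\rho^2}}2\sqrt{\frac\pi\tau}\sum_{\xi\in\pi(2\Z+1)}e^{-i\xi\rho}\,p(-i\partial_\xi)\,e^{-\xi^2/4\tau}.
\]
As $\tau\to0$, the terms $\xi=\pm\pi$ dominate this series and its derivative in $\tau$. Their leading parts are equal and positive, because $e^{\mp i\pi\rho}(\pm i)^{N-1}=1$. Thus, for a constant $K_1>0$ depending only on $N$,
\[
\Theta_\infty\sim K_1\tau^{1/2-N}e^{-\pi^2/4\tau},\qquad\partial_\tau\Theta_\infty\sim\frac{\pi^2}{4\tau^2}\,\Theta_\infty .
\]

Now fix a real number $u$ and take
\[
\tau=\frac\pi{2k}-\frac{\log k}{4k^2}+\frac u{k^2}.
\]
Consider the remainder $R=(-1)^k(\Theta_k-\Theta_\infty)=\sum_{a\geq0}(-1)^ab_{k+1+a}e^{-\Lambda_{k+1+a}t}$. After division by $k^{N-1}e^{-\tau k^2}$, its term of index $a$ converges to $\frac{2(-1)^a}{(N-1)!}e^{-\pi(a+(N+1)/2)}$ and is $O((1+a)^{N-1}e^{-a})$ uniformly for large $k$. By dominated convergence, applied also to the differentiated series,
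\[
R\sim K_2\,k^{N-1}e^{-\tau k^2},\qquad\partial_\tau R\sim-k^2R,
\]
with $K_2>0$ depending only on $N$. Since $\tau k^2-\pi^2/(4\tau)=-\frac12\log k+2u+o(1)$, the ratio $\Theta_\infty/R$ tends to $Ke^{2u}$, with $K>0$ depending only on $N$.

Both $\Theta_k$ for odd $k$ and $2\Theta_\infty-\Theta_k$ for even $k$ are equal to $\Theta_\infty-R$. For even $k$, we have $\Theta_k=\Theta_\infty+R$ and $\Xi_k=\Theta_k+\frac2{k(k+N)}\partial_\tau\Theta_k$. Consequently,
\[
\frac{\Theta_\infty-R}R\longrightarrow Ke^{2u}-1,\qquad\text{and, along even $k$,}\qquad\frac{\Xi_k}R\longrightarrow3Ke^{2u}-1 .
\]
By Proposition \ref{prop:theta}, each of these functions changes sign only once. Their zeros are thus located at $u=-\frac12\log K+o(1)$ and $u=-\frac12\log(3K)+o(1)$ respectively. Theorem \ref{thm:main} concludes the proof.
\end{proof}

In the opposite regime, the theta series degenerates to the exponential series.

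\begin{prop}
Fix an odd $k$, and let $z_k>0$ be the unique real zero of $e_k(z)=\sum_{n=0}^k(-z)^n/n!$. As $N\to\infty$,
\[
\tEB_{N,k}=\log N-\log z_k+o(1).
\]
\end{prop}

\begin{proof}
The Taylor polynomials of even order of the exponential are positive, so $e_k'=-e_{k-1}<0$. Since $b_n\sim N^n/n!$ and $\Lambda_n=n+O(1/N)$, we have $\Theta_k(\log(N/z))\to e_k(z)$ for every $z>0$. The claim follows from Proposition \ref{prop:theta} and Theorem \ref{thm:main}(2).
\end{proof}

By Szeg\H{o}'s theorem on the zeros of these polynomials \cite{Sze24}, $z_k/k$ tends along odd $k$ to the positive solution $0.278\ldots$ of $ze^{1+z}=1$. Letting first $N$ and then an odd $k$ tend to infinity, the gap between the two sides of \eqref{eq:estimation} therefore converges to $1.278\ldots$

\end{document}
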